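# Matrix Completion with Side Information: Replacing Dimension by Distortion in the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Jin and Zhou showed that an incoherent $n\times m$ matrix of rank $r$, whose column and row spaces lie in known incoherent subspaces of dimensions $r_a\ge r_b$, is recovered by trace norm minimization from $O(rr_a\ln r_a\ln n)$ random entries. We show that both logarithms can be replaced by a single logarithm of the $\ell_1$–$\ell_2$ distortion $\kappa$ of the two subspaces. When all coherences are at most $\mu$, the sample complexity of exact recovery is
$$\Theta\big(\mu^2r(r_a+r_b)\ln(1+\min\{\kappa^2/\mu^2,\;r_a\})\big).$$
The original convex program attains this rate, and no method does better. We also show that, whatever the distortion, the relative error of the program decays exponentially in the number of observations, with a prefactor free of all four dimensions.

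## 1 Introduction

Matrix completion asks for a low-rank matrix $M\in\mathbb R^{n\times m}$ given a random sample of its entries. In tasks such as recommendation and multi-label learning, the rows and columns come with features. Xu, Jin and Zhou [1] modeled these by side information matrices $A\in\mathbb R^{n\times r_a}$ and $B\in\mathbb R^{m\times r_b}$. They proved that the number of entries needed then grows only logarithmically with $n$ and $m$.

Their bound and its later refinements measure the side information by its coherence alone. Under that measure some logarithm of the dimension is unavoidable: if the features are indicators of disjoint groups, every group must be sampled. But indicator features are an extreme case. Often every linear combination of the features is spread over many rows, and coherence does not detect this.

We measure spread by the *distortion* $\kappa$, which compares the $\ell_2$ and $\ell_1$ norms on the two feature subspaces. We keep the program of [1], add no assumption, and prove three results.

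- *Exact recovery.* The only logarithm needed is that of the distortion, and it is never worse than $\ln r_a$. Joint incoherence is not needed.
- *Recovery below the threshold.* The relative error decays exponentially in the sample size, even when exact recovery is impossible.
- *Optimality.* We determine the sample complexity up to a universal constant, as a joint function of rank, feature dimension, coherence and distortion.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Complete proofs are in the supplementary material.

## 2 Related work

**Matrix Completion** For an $n\times n$ matrix of coherence $\mu_0$, order $\mu_0nr\ln n$ entries are necessary for exact recovery [2]. The golfing scheme [3, 4] and its refinements [5, 6] came within a logarithm of this bound. Hariri [7] and Yan et al. [8] recently attained it. Their rate is the case $A=B=I$ of our Theorem 1, and we claim no novelty for that case. With $O(n)$ entries, spectral methods give an error that decays polynomially in the sample size [9]. For bounded rank and condition number, a special sampling design reaches accuracy $\varepsilon$ from $O(n\ln^2(1/\varepsilon))$ entries [10].

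**Side Information** Chen [5] removed the joint incoherence parameter from the theorem of [1]. His bound $O(\mu_0\mu_{AB}rr_a\ln(2\mu_{AB}r_a)\ln n)$ is the best we know for this program. Ledent et al. [11] treat noise and non-orthonormal features, and [12, 13, 14] analyze nonconvex methods. The recovery guarantees in these works contain a logarithm of a dimension.

**Bounds without Logarithms** Gaussian rank-one measurements allow recovery from $O(r(r_a+r_b))$ samples [15]. Huang and Li [16] obtain the analogous rate for quadratic measurements whose coordinates are independent and have more than four moments. They use the small-ball method [17], whose cost is polynomial in the norm-equivalence constants. Our cost in $\kappa$ is logarithmic. A precedent for this kind of statement is Talagrand's embedding theorem for subspaces of $L_1$ [18], where a geometric constant of the subspace replaces the logarithm of its dimension.

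## 3 Matrix Completion with Side Information of Bounded Distortion

### 3.1 The Model

We use the model of [1]. The target $M=U\Sigma V^\top$ has rank $r\ge1$. The matrices $A$ and $B$ have orthonormal columns, and after transposing if necessary, $r_a\ge r_b\ge r$.

**Assumption A**: $M=AZ_0B^\top$ for some $Z_0\in\mathbb R^{r_a\times r_b}$.

The set $\Omega$ consists of $N$ independent uniform draws from $[n]\times[m]$, and $\mathcal R_\Omega$ sets the entries outside $\Omega$ to zero. The program is
$$\min_{Z\in\mathbb R^{r_a\times r_b}}\|Z\|_{tr}\quad\text{s.t.}\quad\mathcal R_\Omega(AZB^\top)=\mathcal R_\Omega(M).\tag{1}$$
Our upper bounds also hold for a uniform subset of $N$ entries. Indeed, the distinct draws can be extended to such a subset, and extra constraints only remove competitors of $Z_0$.

### 3.2 Theoretical Results

The coherences are those of [1]:
$$\mu_0=\max_{i,j}\Big\{\frac nr\|U_{i,*}\|^2,\frac mr\|V_{j,*}\|^2\Big\},\qquad \mu_{AB}=\max_{i,j}\Big\{\frac n{r_a}\|A_{i,*}\|^2,\frac m{r_b}\|B_{j,*}\|^2\Big\}.$$
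Put $\nu=\min(\mu_0,\mu_{AB})$. Define
$$\kappa_A=\max_{0\ne\mathbf x\in\operatorname{span}(A)}\frac{(\frac1n\sum_ix_i^2)^{1/2}}{\frac1n\sum_i|x_i|},$$
define $\kappa_B$ likewise, and let $\kappa=\kappa_A\kappa_B$. The distortion does not depend on $M$. Bounding $\sum_i x_i^2$ by $\max_i|x_i|\sum_i|x_i|$ shows that $1\le\kappa_A\le\sqrt{\mu_{AB}r_a}$. Indicators of equal groups attain the upper end.

Below, $C$ and $c$ are positive universal constants, which we have not optimized.

**Theorem 1.** *Let $0<\delta<1$. With probability at least $1-\delta$, $Z_0$ is the unique optimizer of (1) if*
$$N\ge C\mu_0\mu_{AB}\,r(r_a+r_b)\ln\frac{2+\min\{\kappa/\nu,\;r_a\}}{\delta}.\tag{2}$$
*The same conclusion holds if*
$$N\ge C\mu_0r\Big[\mu_{AB}(r_a+r_b)\ln\Big(2+\frac\kappa\nu\Big)+\frac{\kappa^2}\nu\ln\frac1\delta\Big].\tag{3}$$

The table compares sufficient sample sizes. Here $n\ge m$, $\mu=\max(\mu_0,\mu_{AB})$, and $\mu_1\le\mu_0^2r$ is the joint incoherence.

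| Source | Order of the sample size | Failure probability |
|---|---|---|
| Xu, Jin and Zhou [1] | $\mu\max(\mu,\mu_1)\,rr_a\ln(2r_a/r)\ln n$ | $n^{-c}$ |
| Chen [5] | $\mu_0\mu_{AB}\,rr_a\ln(2\mu_{AB}r_a)\ln n$ | $n^{-c}$ |
| Bound (2) | $\mu_0\mu_{AB}\,rr_a\ln(2\min\{\kappa,r_a\}/\delta)$ | $\delta$ |
| Bound (3) | $\mu_0\mu_{AB}\,rr_a\ln(2\kappa)$ | $e^{-r_a/\kappa^2}$ |

For example, suppose the coherences are bounded and $\kappa$ is polylogarithmic in $r_a$. Then $O(rr_a\ln\ln r_a)$ entries suffice, with failure probability smaller than every power of $1/r_a$.

The next result does not involve the distortion.

**Theorem 2.** *For every $N$ and every choice of an optimizer $\hat Z$ of (1), the matrix $\hat M=A\hat ZB^\top$ satisfies*
$$\mathbb E\,\frac{\|\hat M-M\|_{tr}}{\|M\|_{tr}}\le C\,\frac{\mu_0r}{\nu}\exp\Big(-\frac{cN}{\mu_0\mu_{AB}\,r(r_a+r_b)}\Big).$$

To our knowledge this is new even for $A=B=I$. There it gives relative error $\varepsilon$ from $O(\mu_0r(n+m)\ln(2\mu_0r/\varepsilon))$ uniform entries. This count is linear in $n+m$ and independent of the condition number.

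Finally, let $N^*$ be the least $N$ for which some method, possibly randomized and of unlimited cost, has the following property. Given $A$, $B$, $r$ and the sample, it recovers $M$ with probability at least $1/2$ on every instance with $\max(\mu_0,\mu_{AB})\le\bar\mu$ and $\kappa\le\bar\kappa$, for all $n$ and $m$.

**Theorem 3.** *For all $\bar\mu,\bar\kappa\ge3$ and $r_a\ge r_b\ge r\ge1$, up to universal constants,*
$$N^*\asymp\bar\mu^2\,r(r_a+r_b)\ln\big(1+\min\{\bar\kappa^2/\bar\mu^2,\;r_a\}\big).$$
*Program (1) attains this order.*

### 3.3 Application to Multi-Label Learning

In the multi-label formulation of [1], $A$ spans $d$ instance features and $B=I_m$, where $m\ge2$ is the number of labels. Then $\kappa=\kappa_A\sqrt m$. Under Assumption A, Theorem 1 recovers all labels from
$$O\big(\mu_0\mu_{AB}\,r(d+m)\ln(\kappa_Am/\delta)\big)$$
observed assignments. Suppose every linear combination of the features has magnitude at least half its root mean square on a fraction $\gamma$ of the instances. Then $\kappa_A\le2/\gamma$, so the logarithm involves neither the number of instances nor the number of features.

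## 4 Conclusion

The logarithmic overhead of matrix completion with side information is governed by the distortion of the feature subspaces, and trace norm minimization pays the least possible overhead. Our lower bound concerns a common bound on the two coherences and a constant confidence level. We leave open the sharp rate when $\mu_0$, $\mu_{AB}$ and $\delta$ vary separately.

## References

[1] M. Xu, R. Jin, Z.-H. Zhou. Speedup matrix completion with side information: Application to multi-label learning. *NIPS*, 2013.

[2] E. Candès, T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE TIT*, 2010.

[3] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE TIT*, 2011.

[4] B. Recht. A simpler approach to matrix completion. *JMLR*, 2011.

[5] Y. Chen. Incoherence-optimal matrix completion. *IEEE TIT*, 2015.

[6] L. Ding, Y. Chen. Leave-one-out approach for matrix completion: Primal and dual analysis. *IEEE TIT*, 2020.

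[7] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[8] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[9] R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. *IEEE TIT*, 2010.

[10] D. Gamarnik, Q. Li, H. Zhang. Matrix completion from $O(n)$ samples in linear time. *COLT*, 2017.

[11] A. Ledent, R. Alves, Y. Lei, Y. Guermeur, M. Kloft. Generalization bounds for inductive matrix completion in low-noise settings. arXiv:2212.08339.

[12] X. Zhang, S. Du, Q. Gu. Fast and sample efficient inductive matrix completion via multi-phase Procrustes flow. arXiv:1803.01233.

[13] P. Zilber, B. Nadler. Inductive matrix completion: No bad local minima and a fast algorithm. arXiv:2201.13052.

[14] Y. Yang, C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

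[15] T. Cai, A. Zhang. ROP: Matrix recovery via rank-one projections. *Ann. Statist.*, 2015.

[16] G. Huang, S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671.

[17] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[18] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *PTRF*, 2015.

[21] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[22] N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.

[23] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

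[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[25] S. Boucheron, G. Lugosi, P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.*, 2003.

[26] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

---

# Supplementary Material

## 1 Proof of Theorems 1 and 2

Lemma 1 reduces both theorems to bounding one random supremum. Lemma 2 bounds this supremum in terms of sample weights that may be chosen adaptively. Lemmas 3 and 4 control the two errors those weights produce, and Lemma 5 combines them.

**Notation.** Let $\mathbf a_i=\sqrt nA_{i,*}^\top$, $\mathbf b_j=\sqrt mB_{j,*}^\top$ and $X_{ij}=\mathbf a_i\mathbf b_j^\top$. Write $Z_0=U_0\Sigma V_0^\top$ with $U=AU_0$ and $V=BV_0$. Put $W=U_0V_0^\top$, $\mathbf u_i=U_0^\top\mathbf a_i$ and $\mathbf v_j=V_0^\top\mathbf b_j$. With $P_U=U_0U_0^\top$ and $P_V=V_0V_0^\top$, define
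$$P_{T^\perp}H=(I-P_U)H(I-P_V),\qquad P_TH=H-P_{T^\perp}H,$$
and let $T$ be the range of $P_T$. The draws are $\omega_1,\dots,\omega_N$.

The symbol $\operatorname{Av}$ denotes the uniform average over $(i,j)$, or over the index shown. Each of the families $\mathbf a_i,\mathbf b_j,\mathbf u_i,\mathbf v_j$ has identity second moment under $\operatorname{Av}$. For functions of the indices, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $\operatorname{Av}$. To $H\in\mathbb R^{r_a\times r_b}$ we associate the function $h(i,j)=\mathbf a_i^\top H\mathbf b_j$. The map $H\mapsto h$ preserves inner products, so $\|h\|_2=\|H\|_F$.

Set $\rho=\mu_0r$, $L=\mu_{AB}r_a$ and $K=2\rho L$. Then
$$\|\mathbf u_i\|^2,\|\mathbf v_j\|^2\le\rho,\qquad\|\mathbf a_i\|^2,\|\mathbf b_j\|^2\le L,\qquad 1\le\nu\le\rho\le L,\qquad\nu r\le\rho,\qquad\nu r_a\le L.\tag{4}$$
Here $\rho\le L$ because $\|\mathbf u_i\|\le\|\mathbf a_i\|$ and $\|\mathbf v_j\|\le\|\mathbf b_j\|$. Moreover,
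$$\|P_TX_{ij}\|_F^2\le\|\mathbf u_i\|^2\|\mathbf b_j\|^2+\|\mathbf a_i\|^2\|\mathbf v_j\|^2\le K.\tag{5}$$
The coherences enter only through (4). All results therefore remain valid when $\mu_0$ and $\mu_{AB}$ are both replaced by a common upper bound.

Applying the definition of distortion twice, with Jensen's inequality in between, gives
$$\|h\|_1\ge\frac{\operatorname{Av}_j\|H\mathbf b_j\|}{\kappa_A}\ge\frac1{\kappa_A}\Big(\sum_l\big(\operatorname{Av}_j|H_{l,*}\mathbf b_j|\big)^2\Big)^{1/2}\ge\frac{\|H\|_F}\kappa.\tag{6}$$

### 1.1 Deterministic Conditions for Recovery

Call $H\ne0$ a *rival* if $h$ vanishes on $\Omega$ and $\|Z_0+H\|_{tr}\le\|Z_0\|_{tr}$. Thus $Z_0$ is the unique optimizer exactly when there is no rival. Define
$$\Gamma(H)=\sqrt{\nu\rho}\,\|h\|_1-\langle W,H\rangle-\tfrac12\|P_{T^\perp}H\|_{tr},$$
$$\Xi(s)=\max\Big\{\Gamma(H)-\frac{36\rho}N\sum_{k=1}^N|h(\omega_k)|\;:\;\|P_{T^\perp}H\|_{tr}\le1,\ \|H\|_F\le s\Big\}.$$
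Taking $H=0$ shows that $\Xi(s)\ge0$.

**Lemma 1.** *There is no rival under either of the following conditions.*

**A1** $\;\Xi(\kappa/\sqrt{\nu\rho})<1/2$.

**A2** *For some $s$, $\Xi(s)<1/2$, and $\|H\|_F\le s\|P_{T^\perp}H\|_{tr}$ whenever $h$ vanishes on $\Omega$.*

*In any case, every rival satisfies $\|H\|_{tr}\le12\sqrt{\rho/\nu}\;\Xi(1)\,\|Z_0\|_{tr}$.*

*Proof.* Let $W'$ be the polar factor of $P_{T^\perp}H$. Since $\|W+W'\|\le1$, pairing $Z_0+H$ with $W+W'$ gives
$$\|Z_0+H\|_{tr}\ge\|Z_0\|_{tr}+\langle W,H\rangle+\|P_{T^\perp}H\|_{tr}.$$
Hence every rival satisfies
$$\|P_{T^\perp}H\|_{tr}\le-\langle W,H\rangle,\qquad\Gamma(H)\ge\sqrt{\nu\rho}\,\|h\|_1+\tfrac12\|P_{T^\perp}H\|_{tr}.\tag{7}$$
These inequalities are preserved by positive scaling. Scale $H$ so that $\sqrt{\nu\rho}\|h\|_1+\|P_{T^\perp}H\|_{tr}=1$. Then $\Gamma(H)\ge1/2$. This contradicts A2 directly, and it contradicts A1 by (6).

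For the last claim, take an unscaled rival $H$, and let $Z=Z_0+H$ and $J=\|P_UHP_V\|_{tr}$. Since $U_0^\top HV_0=\operatorname{Av}[h(i,j)\mathbf u_i\mathbf v_j^\top]$, we have $J\le\rho\|h\|_1$. Also
$$\|Z\|_{tr}-\langle W,Z\rangle\le-\langle W,H\rangle\le J.$$
For unit vectors $\mathbf x,\mathbf y$, put $s_1=\|(I-P_U)\mathbf x\|$ and $s_2=\|(I-P_V)\mathbf y\|$. Then $\mathbf x^\top W\mathbf y\le1-(s_1^2+s_2^2)/2$, and so
$$\|\mathbf x\mathbf y^\top-P_U\mathbf x\mathbf y^\top P_V\|_{tr}\le s_1+s_2\le2\sqrt{1-\mathbf x^\top W\mathbf y}.$$
Summing over the singular value decomposition of $Z$ and using Cauchy–Schwarz,
$$\|H-P_UHP_V\|_{tr}=\|Z-P_UZP_V\|_{tr}\le2\sqrt{J\|Z_0\|_{tr}}.$$
As $J\le2\|Z_0\|_{tr}$, it follows that
$$\|H\|_{tr}^2\le(2+\sqrt2)^2J\|Z_0\|_{tr}\le12\rho\|h\|_1\|Z_0\|_{tr}.$$
Finally, (7) applied to $H/\|H\|_{tr}$ gives $\sqrt{\nu\rho}\|h\|_1\le\Xi(1)\|H\|_{tr}$. Substituting this proves the claim. $\square$

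### 1.2 Bounding $\mathbb E\,\Xi(s)$

Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, independent of the draws. A quantity indexed by $k$ is *predictable* if it depends only on $(\omega_l,\epsilon_l)_{l<k}$. For predictable weight functions $w_k:[n]\times[m]\to[0,\infty)$, put
$$S_k=\sum_{l\le k}\epsilon_lw_l(\omega_l)X_{\omega_l}.$$

#### 1.2.1 Symmetrization with Adaptive Weights

The next lemma applies classical symmetrization and contraction [19] one draw at a time, in the spirit of [20].

**Lemma 2.** *Let $f$ be continuous on a nonempty compact set $\mathcal H$ of matrices, and let $0\le w_k\le\Lambda$ be predictable. Then*
$$\mathbb E\max_{\mathcal H}\Big[f(H)-\Lambda\sum_k|h(\omega_k)|\Big]\le\mathbb E\max_{\mathcal H}\Big[f(H)+2\langle S_N,H\rangle-\sum_k\operatorname{Av}(w_k|h|)\Big].$$

*Proof.* Fix a continuous $G$ and a function $0\le w\le\Lambda$, and let $G'(H)=G(H)-\operatorname{Av}(w|h|)$. For independent uniform draws $\omega,\omega'$ and an independent sign $\epsilon$,
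$$\begin{aligned}
\mathbb E\max[G-\Lambda|h(\omega)|]&\le\mathbb E\max\big[G'+\operatorname{Av}(w|h|)-w(\omega)|h(\omega)|\big]\\
&\le\mathbb E\max\big[G'+\epsilon\big(w(\omega')|h(\omega')|-w(\omega)|h(\omega)|\big)\big]\\
&\le\mathbb E\max\big[G'+2\epsilon w(\omega)|h(\omega)|\big]\\
&\le\mathbb E\max\big[G'+2\epsilon w(\omega)h(\omega)\big].
\end{aligned}$$
The second line uses Jensen's inequality and exchangeability. The third splits the maximum into two halves. For the fourth, fix $\omega$. The average over $\epsilon$ in the third line is
$$\tfrac12\max_{H_1,H_2}\big[G'(H_1)+G'(H_2)+2w(\omega)\big(|h_1(\omega)|-|h_2(\omega)|\big)\big].$$
Bound the last difference by $|h_1(\omega)-h_2(\omega)|$, and drop the absolute value by symmetry in $H_1,H_2$.

Now apply this inequality for $k=1,\dots,N$ in turn. At step $k$, condition on $(\omega_l,\epsilon_l)_{l<k}$ and on $(\omega_l)_{l>k}$. This fixes $w_k$, the terms already replaced, and the terms $-\Lambda|h(\omega_l)|$ with $l>k$. It leaves the law of $(\omega_k,\epsilon_k)$ unchanged. $\square$

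#### 1.2.2 Bounding $\|S_N\|$

The matrix Bernstein inequality would cost a logarithm of the dimension. We instead discard a few draws, as in the trimming of [9], and select them by the barrier method of [21, 22]. Our version controls all moments of each quadratic form of the resolvent.

Let $\tilde{\mathbf a}_i=(\mathbf a_i;0)$ and $\tilde{\mathbf b}_j=(0;\mathbf b_j)$ in $\mathbb R^{r_a+r_b}$, so that $\operatorname{Av}_i\tilde{\mathbf a}_i\tilde{\mathbf a}_i^\top+\operatorname{Av}_j\tilde{\mathbf b}_j\tilde{\mathbf b}_j^\top=I$. Given $t_0>0$ and predictable $\tau_k\ge0$, put
$$t_k=t_{k-1}+\tau_k,\qquad\tilde S_k=\begin{pmatrix}0&S_k\\S_k^\top&0\end{pmatrix},\qquad R_k=(t_kI-\tilde S_k)^{-1}.$$
At step $k$, write $\alpha_i=\tilde{\mathbf a}_i^\top R_{k-1}\tilde{\mathbf a}_i$ and $\beta_j=\tilde{\mathbf b}_j^\top R_{k-1}\tilde{\mathbf b}_j$. These are predictable, and $\operatorname{Av}_i\alpha_i+\operatorname{Av}_j\beta_j=\operatorname{tr}R_{k-1}$.

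**Lemma 3.** *Let $p\ge1$. Suppose that at every step, for all $i$ and $j$,*
$$4p\,w_k(i,j)\sqrt{\alpha_i\beta_j}\le1,\qquad4p\operatorname{Av}_j(w_k^2\beta_j)\le\tau_k,\qquad4p\operatorname{Av}_i(w_k^2\alpha_i)\le\tau_k.$$
*Then every $R_k$ exists and is positive definite, so $\|S_k\|<t_k$. For every fixed vector $\mathbf x$,*
$$\mathbb E(\mathbf x^\top R_k\mathbf x)^p\le(\|\mathbf x\|^2/t_0)^p.$$
*In particular, $(\mathbb E(\operatorname{tr}R_k)^p)^{1/p}\le(r_a+r_b)/t_0$.*

*Proof.* Condition on the first $k-1$ steps and assume $R_{k-1}\succ0$. Let $R=(t_kI-\tilde S_{k-1})^{-1}\succ0$. Comparing eigenvalues gives $R+\tau_kR^2\preceq R_{k-1}$. For $\omega_k=(i,j)$, set
$$Y=w_k(i,j)\,R^{1/2}(\tilde{\mathbf a}_i\tilde{\mathbf b}_j^\top+\tilde{\mathbf b}_j\tilde{\mathbf a}_i^\top)R^{1/2}.$$
Then $\|Y\|\le2w_k\sqrt{\alpha_i\beta_j}\le1/(2p)$. Hence $R_k=R^{1/2}(I-\epsilon_kY)^{-1}R^{1/2}\succ0$.

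The coefficient of $s^l$ in $(1-s)^{-p}$ is at most $p^l$. Therefore
$$\tfrac12\big[(1-s)^{-p}+(1+s)^{-p}\big]\le1+2p^2s^2\qquad\text{for }|s|\le1/(2p).$$
For $\mathbf x\neq0$, let $\phi=\mathbf x^\top R\mathbf x$ and let $\hat{\mathbf x}=R^{1/2}\mathbf x/\sqrt\phi$, a unit vector. Jensen's inequality in an eigenbasis of $Y$ gives
$$\mathbb E_{\epsilon_k}(\mathbf x^\top R_k\mathbf x)^p\le\phi^p\,\mathbb E_{\epsilon_k}\hat{\mathbf x}^\top(I-\epsilon_kY)^{-p}\hat{\mathbf x}\le\phi^p(1+2p^2\|Y\hat{\mathbf x}\|^2).$$
Furthermore,
$$\phi\|Y\hat{\mathbf x}\|^2\le2w_k^2\big[\alpha_i(\tilde{\mathbf b}_j^\top R\mathbf x)^2+\beta_j(\tilde{\mathbf a}_i^\top R\mathbf x)^2\big].$$
By hypothesis, the right side has average at most $\tau_k\|R\mathbf x\|^2/(2p)$. So the conditional mean of $(\mathbf x^\top R_k\mathbf x)^p$ is at most
$$\phi^p+p\phi^{p-1}\tau_k\|R\mathbf x\|^2\le(\phi+\tau_k\|R\mathbf x\|^2)^p\le(\mathbf x^\top R_{k-1}\mathbf x)^p.$$
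Induction from $R_0=I/t_0$ proves the moment bound. The trace bound follows by Minkowski's inequality. $\square$

#### 1.2.3 Bounding the Residual on $T$

We now define a residual that is reduced after every draw. The recursion is a clipped, single-draw relative of golfing [3] and of the randomized Kaczmarz method [23]. Using row and column norms to avoid joint incoherence is Chen's idea [5]. Fix
$$\eta=\frac1{256K},\qquad\lambda=\frac{\eta N}{18},\qquad N_0=\lceil N/18\rceil.$$
For a real function $D$ on $[n]\times[m]$, define three *sizes* at $(i,j)$:
$$\sigma_1=\|D(i,\cdot)\|_2,\qquad\sigma_2=\|D(\cdot,j)\|_2,\qquad\sigma_3=|D(i,j)|/\sqrt\rho.$$
Let $\sigma$ be their maximum, and let $y[D]=\eta D/\max(1,\sigma)$. The function $y=y[D]$ satisfies
$$\|y(i,\cdot)\|_2\le\eta,\qquad\|y(\cdot,j)\|_2\le\eta,\qquad|y|\le\eta\sqrt\rho,\qquad|y|\le\eta|D|.\tag{8}$$
Start from $D_0(i,j)=-\lambda\rho^{-1/2}\mathbf u_i^\top\mathbf v_j$ and set
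$$y_k=y[D_{k-1}],\qquad\xi_k(\omega)=2\epsilon_kw_k(\omega_k)\langle P_TX_{\omega_k},X_\omega\rangle,\qquad D_k=D_{k-1}-y_k+\xi_k.$$
Finally, let $\bar w_k=|y_k|+\eta\sqrt\nu\,\mathbf 1\{k\le N_0\}$. This function is predictable and at most $2\eta\sqrt\rho$.

**Lemma 4.** *If $\lambda\ge1$ and the predictable weights satisfy $0\le w_k\le\bar w_k$, then $\mathbb E\|D_N\|_2^2\le e^{-\lambda}/\mu_0$.*

*Proof.* Let $F(s)=\cosh s-1$, $g(s)=F(s)/s^2$ and $\psi(s)=\sinh(s)/s$, extended continuously to $s=0$. For $s\ge0$, the functions $g$ and $\psi$ increase, and
$$g\ge\tfrac12,\qquad(\ln\psi)'\le1,\qquad\frac{g(s)}{\psi(s)}=\frac{\tanh(s/2)}s\le\frac1{\max(1,s)}.$$
We use the potential
$$\Psi(D)=\operatorname{Av}\big[F(\sigma_1)+F(\sigma_2)+\rho F(\sigma_3)\big]=\operatorname{Av}\Big[D^2\sum_{l=1}^3g(\sigma_l)\Big]\ge\tfrac32\|D\|_2^2.$$
Condition on the first $k-1$ steps. Write $D=D_{k-1}$ and $D'=D-y_k$.

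*The deterministic step.* By (8), the sizes of $D'$ satisfy $\sigma_l-\eta\le\sigma_l'\le\sigma_l$. Hence
$$F(\sigma_l)-F(\sigma_l')=\int_{\sigma_l'}^{\sigma_l}s\psi(s)\,ds\ge\tfrac12e^{-\eta}\psi(\sigma_l)(\sigma_l^2-\sigma_l'^2).$$
Pointwise, $D^2-D'^2\ge(2-\eta)\eta D^2/\max(1,\sigma)$. Summing over $l$ with the weights in $\Psi$ and averaging,
$$\Psi(D)-\Psi(D')\ge\frac{e^{-\eta}}2\operatorname{Av}\Big[(D^2-D'^2)\sum_l\psi(\sigma_l)\Big]\ge\frac{3\eta}4\operatorname{Av}[D^2g(\sigma)]\ge\frac\eta4\Psi(D).\tag{9}$$

*The size of the noise.* Let $\zeta_1,\zeta_2,\zeta_3$ be the sizes of $\xi_k$ at a fixed position $(i',j')$. They do not depend on $\epsilon_k$. We claim that
$$\zeta_l\le4\eta K\le1,\qquad\mathbb E\zeta_l^2\le16\eta^2K=\eta/16.\tag{10}$$
For $l=3$, this follows from (5) and the bound $\zeta_3\le4\eta|\langle X_{\omega_k},P_TX_{i'j'}\rangle|$.

For $l=1$, let $\omega_k=(i,j)$. The decomposition $P_TX=P_UX(I-P_V)+XP_V$ gives
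$$\zeta_1^2\le4w_k(i,j)^2Q(i,j),\qquad Q(i,j)=(\mathbf u_{i'}^\top\mathbf u_i)^2\|\mathbf b_j\|^2+(\mathbf a_{i'}^\top\mathbf a_i)^2\|\mathbf v_j\|^2.$$
Since $Q\le2\rho L^2$, we get $\zeta_1^2\le8\eta^2K^2$. By (4) and (8),
$$\operatorname{Av}(y_k^2Q)\le\eta^2\operatorname{Av}_i\big[L(\mathbf u_{i'}^\top\mathbf u_i)^2+\rho(\mathbf a_{i'}^\top\mathbf a_i)^2\big]\le\eta^2K,\qquad\nu\operatorname{Av}Q\le\nu(\rho r_a+Lr)\le K.$$
Together with $w_k^2\le2y_k^2+2\eta^2\nu\mathbf 1\{k\le N_0\}$, this proves (10) for $l=1$. The case $l=2$ is symmetric.

The same bound on $w_k^2$, combined with (5), (8) and $\nu r(r_a+r_b)\le K/\mu_0$, gives
$$\mathbb E\|\xi_k\|_2^2=4\operatorname{Av}\big(w_k^2\|P_TX_{ij}\|_F^2\big)\le8\eta^2K\Big(\|D\|_2^2+\frac{\mathbf 1\{k\le N_0\}}{\mu_0}\Big).\tag{11}$$

*The random step.* In a Hilbert space, $\mathbb E_\epsilon\cosh\|x+\epsilon z\|\le\cosh\|x\|\cosh\|z\|$ (compare [24]). Indeed, $\cosh\sqrt t$ is convex in $t$, so for given norms the left side is largest when $x$ and $z$ are parallel.

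Apply this to each row, each column and each entry divided by $\sqrt\rho$. Since $\cosh\zeta\le1+\zeta^2$ for $0\le\zeta\le1$, (10) yields
$$\mathbb E\Psi(D_k)\le(1+\eta/16)\Psi(D')+3\,\mathbb E\|\xi_k\|_2^2.$$
Insert (9), (11) and $\|D\|_2^2\le\frac23\Psi(D)$, and remove the conditioning:
$$\mathbb E\Psi(D_k)\le\Big(1-\frac\eta8\Big)\mathbb E\Psi(D_{k-1})+\frac\eta{8\mu_0}\mathbf 1\{k\le N_0\}.$$
All sizes of $D_0$ are at most $\lambda$, and $\|D_0\|_2^2=\lambda^2/\mu_0$. Thus $\Psi(D_0)\le3F(\lambda)/\mu_0\le\frac32e^\lambda/\mu_0$. The recursion preserves the last bound up to time $N_0$. Since $\eta(N-N_0)\ge16\lambda$, we obtain $\mathbb E\Psi(D_N)\le\frac32e^{-\lambda}/\mu_0$. $\square$

#### 1.2.4 Choosing the Weights

**Lemma 5.** *Let $p=\lambda/500=N/(4{,}608{,}000\,\rho L)$. If $p\ge2$, then for every $s>0$,*
$$\mathbb E\,\Xi(s)\le2^{-p}\big(\tfrac12+55\,s\sqrt{\rho/\nu}\big).$$

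*Proof.* Let $t_0=\lambda/(16\sqrt\rho)$ and $\theta=4L/t_0$, so that $\eta\theta=1/(8\lambda\sqrt\rho)$. Define recursively
$$w_k(i,j)=|y_k(i,j)|\,\mathbf 1\{\max(\alpha_i,\beta_j)\le\theta\}+\eta\sqrt\nu\,\mathbf 1\{k\le N_0,\ \alpha_i\beta_j\le\theta^2\},$$
$$\tau_k=8p\eta^2(\theta+\nu\operatorname{tr}R_{k-1}).$$
Then $0\le w_k\le\bar w_k$, so Lemma 4 applies. Also $4pw_k\sqrt{\alpha_i\beta_j}\le8p\eta\sqrt\rho\,\theta=p/\lambda\le1$. By (8), both $\operatorname{Av}_j(w_k^2\beta_j)$ and $\operatorname{Av}_i(w_k^2\alpha_i)$ are at most $2\eta^2(\theta+\nu\operatorname{tr}R_{k-1})$. So Lemma 3 applies too.

*The barrier.* The $L_p$ norm of $\nu\operatorname{tr}R_{k-1}$ is at most $2L/t_0=\theta/2$. Hence
$$(\mathbb Et_N^p)^{1/p}\le t_0+12p\eta^2\theta N=t_0+27p/\sqrt\rho\le2t_0.$$
Since $(x-1)_+\le x^p$ for $x\ge0$,
$$\mathbb E(2t_N-8t_0)_+\le8t_0\,2^{-p}.\tag{12}$$

*The discarded weight.* Lemma 3, Markov's inequality and Cauchy–Schwarz give
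$$\mathbb P(\alpha_i>\theta)\le4^{-p}\frac{\|\mathbf a_i\|^2}L,\qquad\mathbb P(\alpha_i\beta_j>\theta^2)\le\Big(\frac{\|\mathbf a_i\|\|\mathbf b_j\|}{4L}\Big)^p\le4^{-p}\frac{\|\mathbf a_i\|^2\|\mathbf b_j\|^2}{L^2},$$
and the analogue of the first bound holds for $\beta_j$.

The function $\bar w_k-w_k$ has two parts, one for each term of $w_k$. By the row and column bounds in (8), the first has expected squared norm at most $2\eta^24^{-p}/\mu_{AB}$. The second has expected squared norm at most $\eta^2\nu4^{-p}/\mu_{AB}^2$. Thus $\mathbb E\|\bar w_k-w_k\|_2\le3\eta2^{-p}/\sqrt\nu$. With Lemma 4 and $\eta N=18\lambda$,
$$\mathbb E\Big[\|D_N\|_2+\sum_k\|\bar w_k-w_k\|_2\Big]\le55\lambda2^{-p}/\sqrt\nu.\tag{13}$$

*Combining the bounds.* Apply Lemma 2 on the set defining $\Xi(s)$, with $\Lambda=2\eta\sqrt\rho$ and
$$f(H)=\frac\lambda{\sqrt\rho}\Gamma(H)=\lambda\sqrt\nu\,\|h\|_1+\operatorname{Av}(D_0h)-8t_0\|P_{T^\perp}H\|_{tr}.$$
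The left side of Lemma 2 equals $\lambda\rho^{-1/2}\,\mathbb E\Xi(s)$. For the right side, use
$$2\langle S_N,H\rangle\le\operatorname{Av}\Big(h\sum_k\xi_k\Big)+2t_N\|P_{T^\perp}H\|_{tr},$$
$$D_0+\sum_k\xi_k=D_N+\sum_ky_k,\qquad\sum_k\bar w_k\ge\sum_k|y_k|+\lambda\sqrt\nu.$$
These show that the expression being maximized is at most
$$(2t_N-8t_0)_++\operatorname{Av}\Big[\Big(|D_N|+\sum_k(\bar w_k-w_k)\Big)|h|\Big].$$
Since $\|h\|_2\le s$, the lemma follows from Cauchy–Schwarz, (12) and (13). $\square$

### 1.3 Proof of Theorem 1

We use two published inequalities.

- **Entropy method [25].** Let $\Phi$ be a function of independent variables, and let $\Phi^{(k)}$ result from resampling the $k$th. Suppose $\sum_k\mathbb E'(\Phi-\Phi^{(k)})_+^2\le v$ always, where $\mathbb E'$ averages over the resampling. Then $\mathbb P(\Phi>\mathbb E\Phi+t)\le e^{-t^2/(4v)}$ for $t>0$.
- **Matrix Chernoff [26].** Suppose independent positive semidefinite $d\times d$ matrices have norm at most $K$, and their sum has mean $NI$. Then the sum has smallest eigenvalue at least $N/2$, except with probability at most $de^{-N/(8K)}$.

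For large $C$, each of (2) and (3) implies $p\ge2$. Put $s_0=\kappa/\sqrt{\nu\rho}$. Lemma 5 gives
$$\mathbb E\,\Xi(s_0)\le2^{-p}(\tfrac12+55\kappa/\nu).\tag{14}$$

*Condition (2) with $\kappa/\nu\le r_a$.* By (14) and Markov's inequality, A1 fails with probability at most $2^{-p}(1+110\kappa/\nu)\le\delta$.

*Condition (2) with $\kappa/\nu>r_a$.* Apply matrix Chernoff to the operators $P_TX_{\omega_k}\otimes P_TX_{\omega_k}$ on $T$, using (5) and $\dim T\le r_a^2$. Also, Markov's inequality gives $\frac1N\sum_k\|X_{\omega_k}\|_F^2\le3r_a^2/\delta$ except with probability $\delta/3$. On both events, if $h$ vanishes on $\Omega$, then
$$\|P_TH\|_F^2\le\frac2N\sum_k\langle X_{\omega_k},P_TH\rangle^2=\frac2N\sum_k\langle X_{\omega_k},P_{T^\perp}H\rangle^2\le\frac{6r_a^2}\delta\|P_{T^\perp}H\|_{tr}^2.$$
So the second part of A2 holds with $s=3r_a/\sqrt\delta$. Since $\rho\le L$, we have $\rho/\nu\le r_a$. By Lemma 5, A2 fails with probability at most
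$$r_a^2e^{-N/(8K)}+\delta/3+2^{-p}\big(1+330\,r_a^{3/2}/\sqrt\delta\big)\le\delta.$$

*Condition (3).* For large $C$, (14) gives $\mathbb E\Xi(s_0)\le1/5$. Let $H$ attain $\Xi(s_0)$. Replacing $\omega_k$ by $\omega_k'$ lowers $\Xi(s_0)$ by at most $36\rho|h(\omega_k')|/N$. The entropy inequality therefore applies with $v=36^2\rho^2s_0^2/N=36^2\rho\kappa^2/(\nu N)$. Taking $t=1/4$, we find that A1 fails with probability at most $\exp(-c\nu N/(\rho\kappa^2))\le\delta$.

In each case Lemma 1 completes the proof. $\square$

### 1.4 Proof of Theorem 2

The difference $\hat Z-Z_0$ is zero or a rival, and the map $Z\mapsto AZB^\top$ preserves the trace norm. If $p\ge2$, Lemmas 1 and 5 bound the expected relative error by $666(\rho/\nu)2^{-p}$. If $p<2$, the same bound holds because the relative error never exceeds $2$. $\square$

## 2 Proof of Theorem 3

### 2.1 When the Distortion Is Smaller than the Coherence

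For this range we need one more consequence of Lemmas 2 and 3.

**Lemma 6.** *A rival exists with probability at most $27\kappa\sqrt{r(r_a+r_b)/N}$.*

*Proof.* Let $d=r_a+r_b$. Apply Lemma 3 with
$$p=1,\qquad t_0=2\sqrt{Nd},\qquad w_k=\mathbf 1\{\alpha_i\beta_j\le1/16\},\qquad\tau_k=4\operatorname{tr}R_{k-1}.$$
Then $\mathbb E\|S_N\|\le t_0+4Nd/t_0=4\sqrt{Nd}$. Also
$$\|1-w_k\|_2\le4(\operatorname{Av}_i\alpha_i\cdot\operatorname{Av}_j\beta_j)^{1/2}\le2\operatorname{tr}R_{k-1},$$
so $\sum_k\mathbb E\|1-w_k\|_2\le\sqrt{Nd}$. Lemma 2 with $\Lambda=1$ gives
$$\mathbb E\max_{\|H\|_{tr}\le1}\Big[N\|h\|_1-\sum_k|h(\omega_k)|\Big]\le9\sqrt{Nd}.$$
The matrix $P_TH$ has rank at most $2r$. So by (7) and (6), a rival satisfies $\|H\|_{tr}\le3\sqrt r\|H\|_F\le3\kappa\sqrt r\|h\|_1$. The maximum above is nonnegative, and a rival makes it at least $N/(3\kappa\sqrt r)$. Markov's inequality finishes the proof. $\square$

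### 2.2 A Family of Hard Instances

The construction starts from the coupon collector obstruction of [2]. We add a small fraction of dense rows. These lower the distortion but supply too few equations to remove the obstruction.

**Lemma 7.** *Let $\ell,\gamma\ge1$ be integers, $q=rr_a$ and $z=\min(\gamma,q)$. If $N\le c\,\ell^2q\ln(2z)$, then every method succeeds with probability at most $1/4$ on some instance with $\max(\mu_0,\mu_{AB})\le3\ell$ and $\kappa\le3\ell\gamma^2$.*

*Proof.* For $d\ge r$, let the columns of $G_d\in\mathbb R^{d\times r}$ be the normalized indicators of $r$ disjoint blocks of size $\lfloor d/r\rfloor$. Let $O_d$ be an orthogonal matrix whose first $r$ columns form $G_d$. Consider the random vector in $\mathbb R^d$ that is

- zero, with probability $1-1/\ell$;
- *sparse*, equal to $\sqrt{\ell d}\,\mathbf e_t$ with $t$ uniform, with probability $(1-1/\gamma)/\ell$;
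- *dense*, equal to $\sqrt\ell\,O_d\boldsymbol\zeta$ with $\boldsymbol\zeta$ uniform in $\{\pm1\}^d$, with probability $1/(\ell\gamma)$.

Its second moment is $I$. The probabilities are rational, so its law is uniform on a finite list with repetitions. Use these lists as $(\mathbf a_i)$ for $d=r_a$ and as $(\mathbf b_j)$ for $d=r_b$. Then $A$ and $B$ have orthonormal columns, and $\mu_{AB}=\ell$.

The bound $\mathbb E(\boldsymbol\zeta^\top\mathbf x)^4\le3\|\mathbf x\|^4$ and Hölder's inequality give $\mathbb E|\boldsymbol\zeta^\top\mathbf x|\ge\|\mathbf x\|/\sqrt3$. The dense rows alone therefore ensure $\kappa_A,\kappa_B\le\gamma\sqrt{3\ell}$.

Let $Z_0=(G_{r_a}+Q)G_{r_b}^\top$, with $Q$ uniform in a small Euclidean ball about zero in $\mathbb R^{r_a\times r}$. At $Q=0$ we have $\mu_0\le2\ell$. By continuity, if the ball is small enough, all these matrices have rank $r$ and $\mu_0\le3\ell$.

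The observed values are an affine function of the $q$ entries of $Q$. If this function is not injective, the conditional law of $Q$ given the observations almost surely has no atom, so any method fails almost surely. It thus suffices to show non-injectivity with probability at least $3/4$. Averaging over $Q$ then gives the required instance.

Call a draw *active* if both of its vectors are nonzero. Inactive draws give no information. If $N\le\ell^2q/4$, Markov's inequality shows that fewer than $q$ draws are active with probability at least $3/4$. This proves the lemma when $z$ is below any fixed constant.

Now let $z$ be large and $N\le\frac14\ell^2q\ln z$. A draw with two sparse vectors involves at most one entry of $Q$. Each given entry is involved with probability $\pi\le1/(\ell^2q)$. Let $Y$ count the entries involved in no such draw. Then
$$\mathbb EY\ge qe^{-2\pi N}\ge q/\sqrt z\ge\sqrt z.$$
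Since $(1-2\pi)^N\le(1-\pi)^{2N}$, we have $\operatorname{Var}Y\le\mathbb EY$. By Chebyshev's inequality, $Y>q/(2\sqrt z)$ except with probability at most $4/\sqrt z$.

Let $Y'$ count the active draws that contain a dense vector. Then
$$\mathbb EY'\le\frac{2N}{\ell^2\gamma}\le\frac{q\ln z}{2z}.$$
So $Y'<q/(2\sqrt z)$ except with probability at most $\ln z/\sqrt z$.

For large $z$, we conclude that $Y>Y'$ with probability at least $3/4$. On that event $Y$ unknowns appear in fewer than $Y$ equations, so the function is not injective. $\square$

### 2.3 Completing the Proof

*Upper bound.* If $\bar\kappa\le\bar\mu$, Lemma 6 shows that $54^2\bar\kappa^2r(r_a+r_b)$ draws suffice. This has the stated order because $\bar\kappa^2\ln2\le\bar\mu^2\ln(1+\bar\kappa^2/\bar\mu^2)$.

If $\bar\kappa>\bar\mu$, apply (2) with $\delta=1/2$ and both coherences replaced by $\bar\mu$. Since $\min\{\bar\kappa/\bar\mu,r_a\}\ge1$, the logarithm in (2) is $O(\ln(1+\min\{\bar\kappa^2/\bar\mu^2,r_a\}))$.

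*Lower bound.* Apply Lemma 7 with
$$\ell=\lfloor\min(\bar\mu,\bar\kappa)/3\rfloor,\qquad\gamma=\big\lfloor\sqrt{\bar\kappa/(3\ell)}\big\rfloor.$$
Its instances are admissible, so $N^*\ge c\,\ell^2rr_a\ln(2z)$.

If $\bar\kappa\le\bar\mu$, then $\bar\mu^2\ln(1+\bar\kappa^2/\bar\mu^2)\le\bar\kappa^2\le36\ell^2$. If $\bar\kappa>\bar\mu$, then $\bar\mu\le6\ell$ and $\bar\kappa/\bar\mu\le4\gamma^2$, so $\min\{\bar\kappa^2/\bar\mu^2,r_a\}\le16z^4$. In both cases the lower bound has the stated order. $\square$
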